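# A SHORT PROOF OF THE CLASSIFICATION OF COMPOSABLE COARSE-TO-FINE GENERATIVE MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of a recent classification of generative models that evolve a coarse state deterministically and reconstruct the fine state at random. If the transitions compose exactly and the components are Lipschitz, the generated states are independent given an initial class, and this class moves deterministically. The original proof first decomposes the zero-time kernel into classes. It then uses that decomposition to control a martingale on finer and finer time grids. We replace both stages by one inequality, which shows that a scalar function of time has zero derivative. The decomposition into classes follows as the time-zero case. The proof needs no auxiliary Markov chain, no countable family of test functions, and no measurable choice of couplings. With small changes, it also yields the two known variants of the classification and covers Hölder decoders of exponent greater than $1/\sqrt2$.

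## 1 INTRODUCTION

Many fine-scale states of a physical system share the same coarse description. Generative downscaling models handle this by drawing a fine state at random given the coarse one (Mardani et al., 2025). When such draws are repeated during a simulation, one wants to know how much of each draw survives to later times.

Anonymous (2026) answered this question for the following architecture. A restriction $R$ maps a fine space $X$ to a coarse space $C$, a deterministic semigroup $\phi_t$ acts on $C$, and a decoder $G$ assigns a probability law on $X$ to each coarse state. Set

$$Q_t(x)=G(\phi_t(Rx))\quad(t\ge0),\qquad P=Q_0. \tag{1}$$

The kernel $P$ reconstructs without advancing time and need not be the identity. The model composes exactly if

$$Q_sQ_t=Q_{s+t},\qquad s,t>0. \tag{2}$$

The main theorem of that paper, restated as Theorem 1 below, groups reconstructed states $u$ into classes according to the law $P(u)$. Under Lipschitz assumptions, a generated sequence chooses its class once. The class then follows a deterministic flow, and the states are drawn independently along it.

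The original proof has a static stage and a dynamic stage. The static stage shows that reconstruction preserves classes. This gives a pointwise variance bound for one short transition, which the dynamic stage sums along a martingale.

Our observation is that the pointwise bound, and hence the static stage, can be skipped. For a state $x$, a horizon $T$, and a Lipschitz function $f$, consider

$$\Phi(s)=Q_s\big((Q_{T-s}f)^2\big)(x),\qquad 0\le s\le T.$$

An increment of $\Phi$ over time $h$ is an average of variances. The elementary inequality $(a+b)^2\le2a^2+2b^2$ bounds each variance by $O(h^2)$ plus a term whose average is exactly zero. Therefore $\Phi'=0$. All three parts of the theorem are then read off from $\Phi(T)=\Phi(0)$.

Appendix A contains the complete proof, under the original hypotheses and with all the original conclusions. It uses no result of Anonymous (2026).

## 2 SETTING AND RELATION TO EARLIER WORK

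Let $(X,d)$ and $(C,d_C)$ be compact metric spaces. For Borel probability laws $\nu,\nu'$ on $X$, the squared Wasserstein distance $W_2^2(\nu,\nu')$ is the infimum of $\mathbb E\,d(Y,Z)^2$ over couplings $Y\sim\nu$, $Z\sim\nu'$. Kernels act on functions and on laws by

$$Q_tf(x)=\int f(y)\,Q_t(x,dy),\qquad \nu Q_t=\int Q_t(x)\,\nu(dx),$$

and their product is $(Q_sQ_t)(x)=Q_s(x)Q_t$.

We assume that $R$ is $L_R$-Lipschitz and that $G$ is $L_G$-Lipschitz for $W_2$. The coarse maps satisfy $\phi_0=\mathrm{Id}$ and $\phi_{s+t}=\phi_t\circ\phi_s$. For each finite $T$, there are constants $L_T,B_T$ with

$$\operatorname{Lip}(\phi_t)\le L_T,\qquad d_C(\phi_t(c),c)\le B_T\,t\qquad(0\le t\le T,\ c\in C). \tag{3}$$

For $s\le t\le T$, writing $\phi_t=\phi_{t-s}\circ\phi_s$ gives $d_C(\phi_t(Rx),\phi_s(Ry))\le B_T(t-s)+L_TL_R\,d(x,y)$. With $K=L_G\max(B_T,L_TL_R)$, it follows that

$$W_2\big(Q_t(x),Q_s(y)\big)\le K\big(|t-s|+d(x,y)\big),\qquad s,t\in[0,T]. \tag{4}$$

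The proof uses only Eqs. (2) and (4).

The rollout from $U_0=x$, observed at times $0<t_1<\dots<t_n$, has joint law

$$\operatorname{Law}_x(U_{t_1},\dots,U_{t_n})=Q_{t_1}(x,du_1)\prod_{j=2}^nQ_{t_j-t_{j-1}}(u_{j-1},du_j). \tag{5}$$

**Related work.** The theorem is due to Anonymous (2026), whose Appendix A is the only earlier proof known to us. We keep two of its ideas: testing against the forecasts $Q_{T-s}f$, and using that variances of order $h^2$ cannot accumulate over a fixed time. At positive times, $\Phi$ is the second moment of the martingale used there. The term that we average away also appears in the static stage of that proof, where it is shown to vanish pointwise on reconstructed states.

The decomposition of an idempotent kernel into classes goes back to Blackwell (1942) and was strengthened by Fritz et al. (2026). We do not invoke it. Like Fritz et al. (2026, arXiv version, Proposition 2.1.6), we use continuity to turn almost-sure equalities into equalities on supports.

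The function $\Phi$ is the classical semigroup interpolation behind local Poincaré inequalities (Bakry et al., 2014, Section 4.7). Edeko et al. (2015, proof of Theorem 1.1) show that its bilinear version is constant when the generator is a derivation. Beznea et al. (2024, Proposition 3.7) characterize deterministic transition functions by the derivation property. These results concern semigroups that start at the identity, and they work through the generator. Here the semigroup starts at $P$, and we estimate the increments of $\Phi$ directly.

In generative forecasting, Spitzer et al. (2026) find a related effect: cascades of ever shorter transitions, conditioned on partial observations, approach a deterministic flow.

## 3 THE CLASSIFICATION AND THE IDENTITY BEHIND IT

Define the set of reconstructed states and the set of class labels by

$$S=\overline{\bigcup_{x\in X}\operatorname{supp}P(x)},\qquad \mathcal M=\{P(u):u\in S\}. \tag{6}$$

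A label is a probability law on $X$, and $\mathcal M$ carries the metric $W_2$. For $x\in X$, let $\rho_x$ be the law on $\mathcal M$ of $P(V)$, where $V\sim P(x)$.

**Theorem 1** (Anonymous, 2026). *In the setting of Section 2, assume Eq. (2).*

1. *The kernels satisfy $P^2=P$ and $PQ_t=Q_tP=Q_t$, and $Q_t(x,S)=1$ for all $x\in X$ and $t>0$. If $u\in S$ and $V\sim P(u)$, then $P(V)=P(u)$ almost surely.*

2. *The formula $F_t(\mu)=\mu Q_t$ defines a jointly continuous semigroup of maps $\mathcal M\to\mathcal M$ with $F_0=\mathrm{Id}$. For $u\in S$, one has $Q_t(u)=F_t(P(u))$, and a draw $U_t\sim Q_t(u)$ satisfies $P(U_t)=F_t(P(u))$ almost surely.*

3. *For every $x\in X$ and all $0<t_1<\dots<t_n$,*

$$\boxed{\operatorname{Law}_x(U_{t_1},\dots,U_{t_n})=\int_{\mathcal M}\bigotimes_{j=1}^nF_{t_j}(\mu)\,\rho_x(d\mu).} \tag{7}$$

*In other words, one may draw $\Lambda\sim\rho_x$ once and, given $\Lambda=\mu$, draw $U_t\sim F_t(\mu)$ independently at distinct positive times. If $x\in S$, then $\rho_x=\delta_{P(x)}$.*

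The theorem rests on a single identity: a state generated from a point of $S$ is labeled by the law that generated it.

**Proposition 2.** *Under the same assumptions, for every $u\in S$ and every $T\ge0$,*

$$P(y)=Q_T(u)\qquad\text{for all }y\in\operatorname{supp}Q_T(u). \tag{8}$$

**Remark.** At $T=0$, Eq. (8) says that reconstruction preserves classes. At $T>0$, it says that classes move deterministically. Because it holds at every support point, there are no exceptional sets to collect over test functions. It also lets us represent a label by any point of its support, so the flow inherits the Lipschitz bound (4) directly.

Table 1 lists the parts of the original argument that are replaced. The passage to time zero and the final induction over observation times follow the original proof.

*Table 1: Ingredients of the two proofs.*

| Conclusion | Anonymous (2026, Appendix A) | Present proof |
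|---|---|---|
| Reconstruction preserves classes | A separate stage, with harmonic functions and a countable dense family of tests | The case $T=0$ of Eq. (8) |
| Classes move deterministically | The preceding stage, an $n$-step chain, a martingale with orthogonal increments, and the countable family | $\Phi'=0$ |
| The flow is jointly continuous | Measurable conditional couplings, then a separate estimate in time | Eq. (4) at one point of each support |

## 4 WEAKER REGULARITY AND UNBOUNDED SPACES

Anonymous (2026) also proves a criterion for general semigroups and a version for Euclidean spaces. Both follow from the same computation. Appendix B records the changes, none of which is needed for Theorem 1.

**Proposition 3.** *Let $X$ be compact, let $(t,x)\mapsto Q_t(x)$ be $W_2$-continuous on $[0,\infty)\times X$, and assume Eq. (2). Put $P=Q_0$ and fix $0<\alpha\le1$. Suppose that for each $T$ the maps $Q_t|_S$, $0\le t\le T$, are $\alpha$-Hölder for $W_2$ with a common constant. Suppose also that*

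$$\omega(h):=\sup_{u\in S}W_2(Q_h(u),P(u))\quad\text{satisfies}\quad\omega(h)^{2\alpha}=o(h)\quad(h\downarrow0).$$

*Then the conclusions of Theorem 1 hold.*

The case $\alpha=1$ gives Proposition 2 of Anonymous (2026). If the decoder in Section 2 is only $\alpha$-Hölder, then the maps $Q_t$ are $\alpha$-Hölder and $\omega(h)=O(h^\alpha)$. Theorem 1 therefore remains true whenever $2\alpha^2>1$.

**Proposition 4.** *Let $X$ be a complete separable metric space, fix $o\in X$, and put $w(x)=1+d(x,o)$. Let $Q_t$, $t\ge0$, be kernels with finite second moments that satisfy Eq. (2), and put $P=Q_0$. Suppose that for each $T$ there is a constant $K$ with*

$$W_2\big(Q_t(x),Q_s(y)\big)\le K\big(|t-s|\,w(x)+d(x,y)\big),\qquad s,t\in[0,T]. \tag{9}$$

*Then the conclusions of Theorem 1 hold, $F_t$ is $K$-Lipschitz for $t\le T$, and $\mathcal M$ is $W_2$-closed.*

This contains Proposition 6 of Anonymous (2026).

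## 5 CONCLUSION AND LIMITATIONS

The classification follows from the constancy of one scalar function, without any prior analysis of the classes. The underlying reason for determinism, that $h^2=o(h)$, is the same as in the original proof. Some regularity of this kind is necessary, since Anonymous (2026, Proposition 4) gives a counterexample with a $1/2$-Hölder decoder. We do not settle the exponents $1/2<\alpha\le1/\sqrt2$, and we do not treat approximate composition.

## AI USE STATEMENT

This paper was written by a language model. The proofs have not been checked with a proof assistant.

## A PROOF OF THE CLASSIFICATION

**Conventions.** A *test* is a bounded $1$-Lipschitz function on $X$. We use three textbook facts. Integrals of tests determine a law. A law gives full mass to its support. A nonnegative continuous function with integral zero vanishes on the support.

For a bounded $L$-Lipschitz function $g$ and laws $\nu,\nu'$,

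$$\Big|\int g\,d\nu-\int g\,d\nu'\Big|\le L\,W_2(\nu,\nu'),\qquad \operatorname{Var}_\nu g\le2\operatorname{Var}_{\nu'}g+2L^2W_2^2(\nu,\nu'). \tag{10}$$

Indeed, any coupling $Y\sim\nu$, $Z\sim\nu'$ satisfies $|\mathbb Eg(Y)-\mathbb Eg(Z)|\le L(\mathbb E\,d(Y,Z)^2)^{1/2}$ and

$$\operatorname{Var}g(Y)\le\mathbb E\big(g(Y)-\mathbb Eg(Z)\big)^2\le2\operatorname{Var}g(Z)+2L^2\,\mathbb E\,d(Y,Z)^2.$$

Taking infima gives Eq. (10). Together with Eq. (4), its first inequality shows that every test $f$ satisfies

$$|Q_tf(x)-Q_sf(y)|\le K\big(|t-s|+d(x,y)\big),\qquad s,t\in[0,T]. \tag{11}$$

**Step 1: composition extends to time zero.** For a test $f$ and times in $[0,T]$, Eq. (11) gives

$$|Q_sQ_tf(x)-Q_{s'}Q_{t'}f(x)|\le K|t-t'|+K^2|s-s'|.$$

Thus $Q_sQ_tf(x)$ and $Q_{s+t}f(x)$ are both continuous in $(s,t)\in[0,\infty)^2$. They agree for positive times, so

$$Q_sQ_t=Q_{s+t}\qquad\text{for all }s,t\ge0. \tag{12}$$

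In particular, $P^2=P$ and $PQ_t=Q_tP=Q_t$. It follows that $Q_t(x,S)=\int P(y,S)\,Q_t(x,dy)=1$.

**Step 2: proof of Proposition 2.** Fix $T\ge0$, a test $f$, and $x\in X$. For $0\le s\le T$, put

$$g_s=Q_{T-s}f,\qquad \Phi(s)=Q_s(g_s^2)(x).$$

Let $0\le s\le t\le T$. The function $g_t$ is $K$-Lipschitz by Eq. (11), and Eq. (12) gives $Q_{t-s}g_t=g_s$ and $Pg_t=g_t$. Compare the variances of $g_t$ under $Q_{t-s}(u)$ and $P(u)$, using Eqs. (10) and (4). As functions of $u\in X$,

$$0\le Q_{t-s}(g_t^2)-g_s^2\le2\big[P(g_t^2)-g_t^2\big]+2K^4(t-s)^2. \tag{13}$$

Integrate against $Q_s(x)$. The bracket contributes zero because $Q_sP=Q_s$, leaving

$$0\le\Phi(t)-\Phi(s)\le2K^4(t-s)^2. \tag{14}$$

Hence $\Phi$ has zero derivative and is constant. Since $PQ_T=Q_TP=Q_T$,

$$0=\Phi(T)-\Phi(0)=P\Big(Q_T\big((Pf)^2\big)-(Q_Tf)^2\Big)(x)=\int\operatorname{Var}_{Q_T(u)}(Pf)\,P(x,du).$$

The integrand is nonnegative, and it is continuous because $f$ and $(Pf)^2$ are bounded and Lipschitz. It therefore vanishes on $\operatorname{supp}P(x)$ for every $x$, and so on $S$.

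Thus, for $u\in S$, the continuous function $Pf$ equals its mean $Q_Tf(u)$ at every point $y\in\operatorname{supp}Q_T(u)$. As $f$ was an arbitrary test, $P(y)=Q_T(u)$. This proves Proposition 2. Its case $T=0$ completes part 1 of the theorem.

**Step 3: the flow.** Put $F_t(\mu)=\mu Q_t$ for $\mu\in\mathcal M$. By Eq. (12), $F_t(P(u))=Q_t(u)$. For $u\in S$, the support of $Q_t(u)$ is a nonempty subset of the closed set $S$, so Eq. (8) shows that $Q_t(u)\in\mathcal M$. It also shows that $P(U_t)=F_t(P(u))$ almost surely when $U_t\sim Q_t(u)$. Thus $F_t$ maps $\mathcal M$ to itself, and Eq. (12) gives $F_0=\mathrm{Id}$ and $F_t\circ F_s=F_{s+t}$.

By Eq. (8) at time zero, every point $y$ in the support of a label $\mu$ has $P(y)=\mu$. Therefore

$$Q_t(y)=F_t(\mu)\qquad(\mu\in\mathcal M,\ y\in\operatorname{supp}\mu,\ t\ge0). \tag{15}$$

For $\mu,\nu\in\mathcal M$, apply Eq. (4) to points $y\in\operatorname{supp}\mu$ and $z\in\operatorname{supp}\nu$. The infimum of $d(y,z)$ over these pairs is at most $W_2(\mu,\nu)$, because they carry every coupling. Hence

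$$W_2\big(F_t(\mu),F_s(\nu)\big)\le K\big(|t-s|+W_2(\mu,\nu)\big),\qquad s,t\in[0,T]. \tag{16}$$

This proves part 2.

**Step 4: the joint laws.** First start the rollout at $u\in S$, and put $\mu=P(u)$. The state $U_{t_j}$ has law $Q_{t_j}(u)=F_{t_j}(\mu)\in\mathcal M$ and lies almost surely in the support of that law. By Eq. (15), the conditional law of $U_{t_{j+1}}$ given $U_{t_1},\dots,U_{t_j}$ is almost surely

$$Q_{t_{j+1}-t_j}(U_{t_j})=F_{t_{j+1}-t_j}\big(F_{t_j}(\mu)\big)=F_{t_{j+1}}(\mu).$$

This law is not random, so the joint law is $\bigotimes_jF_{t_j}(\mu)$.

Now let $x\in X$ be arbitrary. Only the first factor of Eq. (5) involves $x$, and $Q_{t_1}(x)=\int_SQ_{t_1}(u)\,P(x,du)$. Consequently,

$$\operatorname{Law}_x(U_{t_1},\dots,U_{t_n})=\int_S\bigotimes_{j=1}^nF_{t_j}(P(u))\,P(x,du).$$

This is Eq. (7), by the definition of $\rho_x$. For $x\in S$, part 1 gives $\rho_x=\delta_{P(x)}$. Theorem 1 is proved. $\square$

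## B PROOFS OF THE TWO EXTENSIONS

This appendix uses that $W_2$-convergence implies weak convergence, and that the two are equivalent on a compact space (Villani, 2009, Theorem 6.9).

**Proof of Proposition 3.** For continuous $f$, the function $(t,x)\mapsto Q_tf(x)$ is uniformly continuous on $[0,T]\times X$. This supplies the continuity used in Steps 1 and 2. In particular, Step 1 shows that $S$ carries every $Q_t(x)$.

Let $H$ be the common Hölder constant on $[0,T]$. Each $g_t$ is then $\alpha$-Hölder on $S$ with constant $H$. By Jensen's inequality, $\mathbb E\,d(Y,Z)^{2\alpha}\le(\mathbb E\,d(Y,Z)^2)^\alpha$. Hence Eq. (13) holds on $S$ with last term $2H^2\omega(t-s)^{2\alpha}$. Integrating gives

$$0\le\Phi(t)-\Phi(s)\le2H^2\omega(t-s)^{2\alpha}=o(t-s),$$

so $\Phi$ is again constant. In Step 3, Eq. (16) becomes

$$W_2\big(F_t(\mu),F_s(\nu)\big)\le H\,W_2(\mu,\nu)^\alpha+\sup_{z\in X}W_2\big(Q_t(z),Q_s(z)\big),$$

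which gives joint continuity. The rest is unchanged. $\square$

Proposition 2 of Anonymous (2026) assumes continuity in $x$ and in $t>0$ separately, together with uniform convergence $Q_h\to P$. These imply our joint continuity. For continuous $f$, they give $\|Q_hf-Pf\|_\infty\to0$ and, for $t>0$, $Q_tPf=\lim_{h\downarrow0}Q_{t+h}f=Q_tf$. Therefore $\|Q_{t+h}f-Q_tf\|_\infty\le\|Q_hf-Pf\|_\infty$ for all $t\ge0$, and $(t,x)\mapsto Q_tf(x)$ is continuous.

**Proof of Proposition 4.** Fix $x$ and $T$. By Eq. (9), the laws $Q_s(x)$ with $s\le T$ stay within bounded $W_2$-distance of $\delta_o$. Hence $m=\sup_{s\le T}Q_s(w^2)(x)$ is finite.

The bound in Step 1 becomes $K\sqrt m\,|t-t'|+K^2w(x)|s-s'|$. The last term of Eq. (13) gains the factor $w(u)^2$, so the right side of Eq. (14) gains the factor $m$. In Step 3, Eq. (16) is unchanged when $s=t$. For any fixed $y\in\operatorname{supp}\mu$, Eq. (15) also gives $W_2(F_t(\mu),F_s(\mu))\le Kw(y)|t-s|$. These two bounds imply joint continuity. Step 4 is unchanged.

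Finally, suppose that labels $\mu_n\in\mathcal M$ converge to a law $\mu$, and pick $y\in\operatorname{supp}\mu$. Every open ball around $y$ has positive $\mu_n$-mass for large $n$, so there are points $y_n\in\operatorname{supp}\mu_n\subseteq S$ with $y_n\to y$. Then $y\in S$ and $P(y)=\lim P(y_n)=\lim\mu_n=\mu$. Thus $\mathcal M$ is closed. $\square$

In Proposition 6 of Anonymous (2026), the spaces are Euclidean, $R$ is linear, $G$ is globally $W_2$-Lipschitz with finite second moments, and the speed bound in Eq. (3) is relaxed to $B_T\,t(1+\|c\|)$. For $s\le t\le T$, writing $\phi_t=\phi_s\circ\phi_{t-s}$ gives

$$\|\phi_t(Rx)-\phi_s(Ry)\|\le L_T\big(B_T(t-s)(1+\|Rx\|)+\|Rx-Ry\|\big).$$

Applying $G$ yields Eq. (9), so that setting is covered by Proposition 4.
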